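\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bu}{{\bf u}}
\newcommand{\one}{{\bf 1}}

\title{The Complexity of Learning the Order of a\\ Fully Observed Sigmoid Belief Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully observed sigmoid belief network is easy to train once the order of its variables is fixed, but the order is usually picked by a heuristic. We ask whether it can be learned when the data come from such a network. For complete graphs, we give an algorithm that recovers the order, apart from the relative order of the first four variables, and returns a network within Kullback--Leibler divergence $\varepsilon$ of the truth. Its running time is polynomial in the dimensions, $1/\varepsilon$, the norm of the weights, the inverse of the smallest weight between two variables, and a second moment that measures the effect of flipping one variable. No genericity or faithfulness is assumed, and the first four variables cannot be ordered in general. For sparse graphs, we show that unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can always output a sigmoid belief network within a fixed total variation distance of the truth. This holds even when the true network has bounded degree and its nonzero weights lie in a fixed finite set. In this sense the densest graph is the tractable one.

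\medskip
\noindent{\bf Keywords:} Structured Prediction $\cdot$ Sigmoid Belief Networks $\cdot$ Structure Learning $\cdot$ Variable Ordering
\end{abstract}

\section{Introduction}

In multi-label prediction, an input $\bx$ is mapped to a vector $\by\in\{-1,1\}^K$ of dependent labels. A \emph{sigmoid belief network} (SBN) \citep{Neal92} generates the labels one at a time, each by a logistic function of the input and the earlier labels. When all labels are observed, the model is also known as a fully visible SBN \citep{Frey98} or a probabilistic classifier chain \citep{Dembczynski10}. Training splits into $K$ convex problems, the likelihood is explicit, and sampling takes one pass. \citet{Miao10} argued that such directed models avoid the usual conflict between expressive graphs and fast computation, and recommended starting from the fully connected graph.

Even the fully connected graph leaves one structural choice, namely the order of the labels. The choice matters, because conditionals that are logistic in one order are usually not logistic in another. Miao and Rao compared the index order with an order sorted by F-scores. Later work uses beam search \citep{Kumar13}, ensembles of random orders \citep{Read11,Uria14}, or other guides \citep{Biswal26,Yang26}. To our knowledge, no polynomial-time method was known to find a correct order of a fully connected SBN, even for data that the model fits exactly.

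The standard tools of structure learning do not apply here. All complete directed acyclic graphs are Markov equivalent, so conditional independence does not separate their orders. Methods that find a sink from variances or second derivatives need continuous or count variables. One could look for a variable whose conditional given all the others is logistic, but the effects of several children on their parent can cancel, and then the parent passes this test too.

In this paper, we prove one positive and one negative result about the problem.
\begin{itemize}
\item \emph{Complete graphs} (Theorem~\ref{thm:main}). Suppose that every pair of labels is joined by a weight of magnitude at least $\rho$, each label's weights have $\ell_1$ norm at most $R$, and the likelihood ratio for flipping one label has second moment at most $M$. Then the order after the first four positions, and the distribution up to divergence $\varepsilon$, can be learned in time polynomial in the dimensions, $1/\rho$, $R$, $M$ and $1/\varepsilon$. The inputs may have any distribution on the cube $[-1,1]^n$, and the weights may be chosen adversarially within these bounds.
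\item \emph{Sparse graphs} (Theorem~\ref{thm:hard}). If edges may be missing, it is NP-hard under randomized reductions to output an SBN within a fixed total variation distance of the truth. The hard networks have constant $R$ and $M$, and all their nonzero weights are bounded away from zero.
\end{itemize}
The algorithm looks two positions ahead. A wrong guess for the last two labels predicts a nonlinear interaction with the true last label. In a complete graph, this prediction always contradicts the logistic fit for that label, and the contradiction can be detected from samples. Both results concern the likelihood model that the large margin networks of Miao and Rao approximate, and both assume that the data come from that model.

Section~\ref{sec:sbn} defines the problem and proves the two results. Section~\ref{sec:related} compares them with earlier work.

\section{Sigmoid Belief Networks with an Unknown Order}\label{sec:sbn}

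Let $\sigma(t)=1/(1+e^{-t})$ and $\Lambda(t)=\log(2\cosh(t/2))$. We use the following facts, for $y=\pm1$:
\[
\log\sigma(yt)=\tfrac12yt-\Lambda(t),\qquad |\Lambda'|\le\tfrac12,\qquad
\tfrac14e^{-|t|}\le\sigma'(t)=\Lambda''(t)\le\tfrac14,\qquad \sigma(t)\ge\tfrac12e^{-|t|}.
\]

\begin{defn}
An SBN consists of a total order $\prec$ on $\{1,\dots,K\}$, input weights $\bu_i\in\mathbb R^n$, and label weights $w_{ij}$ for $j\prec i$. Its likelihood is
\[
P(\by\mid\bx)=\prod_{i=1}^K\sigma(y_ih_i),\qquad h_i=\bu_i\cdot\bx+\sum_{j\prec i}w_{ij}y_j .
\]
The input $\bx\in[-1,1]^n$ has an arbitrary distribution. Its first coordinate equals $1$ and supplies the biases. A \emph{prefix} is an initial segment of the order.
\end{defn}

Write $\by^i$ for $\by$ with label $i$ flipped, and let $\Gamma_i=P(\by^i\mid\bx)/P(\by\mid\bx)$. Probabilities and expectations are over $(\bx,\by)$ unless stated otherwise.

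\begin{defn}
Let $0<\rho\le1\le R,M$. An SBN is \emph{$(\rho,R,M)$-complete} if, for every $i$,
\[
\min_{j\prec i}|w_{ij}|\ge\rho,\qquad \|\bu_i\|_1+\sum_{j\prec i}|w_{ij}|\le R,\qquad \E\,\Gamma_i^2\le M .
\]
\end{defn}

The last condition says that no label is almost determined by the others. It can be checked from the weights.

\begin{rem}\label{rem:M}
For every SBN,
$\frac12\E e^{|h_i|}\le\E\,\Gamma_i^2\le\E e^{|h_i|}\cdot\exp\big(\sum_{j\succ i}w_{ji}^2\big)$.
\end{rem}
\begin{proof}
We have $\Gamma_i=e^{-y_ih_i}\prod_{j\succ i}\sigma(y_jh_j')/\sigma(y_jh_j)$, where $h_j'=h_j-2w_{ji}y_i$. Given the input and the labels before $j$, the $j$th factor has mean $1$ and second moment
\[
\exp\big(\Lambda(2h_j'-h_j)+\Lambda(h_j)-2\Lambda(h_j')\big)\le\exp(w_{ji}^2).
\]
The factor $e^{-y_ih_i}$ has conditional second moment $2\cosh h_i-1$, which lies between $e^{|h_i|}/2$ and $e^{|h_i|}$. Summing out the labels from last to first gives both bounds.
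\end{proof}

\begin{rem}\label{rem:four}
If the first four labels have $\bu_i=0$, then each of their $24$ orders supports an SBN with the same distribution.
\end{rem}
\begin{proof}
Their joint law is invariant under flipping all four. Each $\Lambda(h_i)$ is an even function of at most three signs, so it is a quadratic polynomial in them. The joint log-probability is therefore quadratic, and any one of the four labels is logistic given the other three. The log-probability of those three is again even, hence quadratic, and the argument repeats. The later conditionals are unchanged.
\end{proof}

In Sections~\ref{sec:gen} and~\ref{sec:alg}, the data come from a $(\rho,R,M)$-complete SBN with $K\ge5$. For a target divergence $\varepsilon\in(0,1)$, set
\begin{gather*}
\theta=\frac{(32M)^{-16}}{7},\qquad H=\log\frac{4eM}{\theta},\qquad \kappa=\frac{\rho^4e^{-2H}}{32},\\
\gamma=\frac{\kappa e^{-8H}}{32},\qquad \tau=\theta\gamma^2,\qquad \eta=\min\Big\{\frac{\tau^2}{64},\frac{\varepsilon}{K}\Big\}.
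\end{gather*}
Then $1/\eta$ is polynomial in $M$, $1/\rho$ and $K/\varepsilon$. We have not tried to optimize the exponents.

\subsection{Generalization Bound}\label{sec:gen}

For a set $T$ of labels, the \emph{$T$-cube} of a point $(\bx,\by)$ consists of the points that differ from it only in $T$.

\begin{lem}\label{lem:flip}
For every event $\mathcal E$, we have $\Pr\big((\bx,\by^i)\in\mathcal E\big)\le\sqrt{M\Pr(\mathcal E)}$. If $|T|=4$, the $T$-cube of a random point meets $\mathcal E$ with probability at most $16M\Pr(\mathcal E)^{1/16}$.
\end{lem}
\begin{proof}
The first probability equals $\E[\one_{\mathcal E}\Gamma_i]$, so the first bound is the Cauchy--Schwarz inequality. Applying it at most four times bounds the probability for each subset of flips by $M\Pr(\mathcal E)^{1/16}$. There are $16$ subsets.
\end{proof}

Draw a training sample of size $N=CR^2\eta^{-2}\log((n+K)/\delta)$, where $C$ is a large constant. For $v\in S\subseteq\{1,\dots,K\}$, let $\hat h_{v,S}$ be the logistic regression of $y_v$ on $(\bx,\by_{S\setminus\{v\}})$. Precisely, it is a linear function of $\ell_1$ norm at most $R$ that minimizes the empirical mean of $-\log\sigma(y_vh)$ to within $\eta/3$.

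We use the standard Rademacher bound for $\ell_1$ balls \citep{Kakade08}. With probability at least $1-\delta/2$, for all $v$ and all linear $h$ of $\ell_1$ norm at most $R$, the empirical and expected losses differ by at most $\eta/3$. From now on we condition on this event.

\begin{lem}\label{lem:fit}
Let $S$ be a prefix with last label $j$, and let $\hat h=\hat h_{j,S}$.
\begin{enumerate}
\item[(i)] The expected loss of $\hat h$ exceeds that of $h_j$ by at most $\eta$, and $\E|\sigma(\hat h)-\sigma(h_j)|\le\sqrt\eta$.
\item[(ii)] $\Pr(|\hat h|>H)\le\theta$.
\item[(iii)] Every label in $S\setminus\{j\}$ has a weight of magnitude at least $\rho/2$ in $\hat h$.
\end{enumerate}
\end{lem}
\begin{proof}
The first claim in (i) follows from uniform convergence, and the second from Pinsker's inequality.

Let $\mathcal E$ be the event that $|h_j|>H-1$ or $|\hat h-h_j|>\rho/4$. By Remark~\ref{rem:M}, $\Pr(|h_j|>H-1)\le2Me^{1-H}=\theta/2$. On the rest of $\mathcal E$, we have $|\sigma(\hat h)-\sigma(h_j)|\ge\rho e^{-H}/16$. By (i), this has probability at most $16e^H\sqrt\eta/\rho\le\theta/2$. Thus $\Pr(\mathcal E)\le\theta$, which gives (ii).

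Fix $i\in S\setminus\{j\}$. Since $\theta+\sqrt{M\theta}<1$, Lemma~\ref{lem:flip} gives a point with both $(\bx,\by)$ and $(\bx,\by^i)$ outside $\mathcal E$. Subtracting the values at these two points shows that the weight of $y_i$ in $\hat h$ is within $\rho/4$ of $w_{ji}$.
\end{proof}

\subsection{Learning Algorithm}\label{sec:alg}

The algorithm builds the order from the end. Let $S$ be the set of labels not yet placed. For distinct $v,a\in S$, the \emph{guess} $(v,a)$ says that $v$ is last in $S$ and $a$ is next to last. Put
\[
g=\hat h_{v,S},\qquad f=\hat h_{a,S\setminus\{v\}},
\]
and let $g_i$ be the weight of $y_i$ in $g$. The guess models the pair $(y_a,y_v)$ by $\sigma(y_af)\sigma(y_vg)$. Under this model, the log-odds of $y_a$ given the input and all other labels in $S$ is
\begin{equation}\label{eq:ell}
\ell=f+g_ay_v-\Lambda(g|_{y_a=1})+\Lambda(g|_{y_a=-1}).
\end{equation}
We test the residual $r=\one(y_a=1)-\sigma(\ell)$ against one function $\psi_j$ for each $j\in S\setminus\{v\}$. The function $\psi_j$ is designed to expose a wrong guess when $j$ is the true last label. For $j=a$, take
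\[
\psi_a=\sigma(\hat h_{a,S})-\sigma(\ell).
\]
For $j\neq a$, we use the following identity.

\begin{lem}\label{lem:det}
Given $p_\pm,q_\pm\in[0,1]$, let
\[
D=q_+(1-q_-)\,p_-(1-p_+)-q_-(1-q_+)\,p_+(1-p_-).
\]
There are numbers $\xi_\pm,\xi'_\pm\in[-4,4]$, given by fixed polynomials in $p_\pm$ and $q_\pm$, such that
\[
\xi_t\big(\one(s=1)-q_t\big)+\xi'_s\big(\one(t=1)-p_s\big)=D\qquad\text{for all }s,t\in\{-1,1\}.
\]
\end{lem}
\begin{proof}
The four equations in the unknowns $(\xi_+,\xi_-,\xi'_+,\xi'_-)$ have the matrix
\[
\begin{pmatrix}
1-q_+&0&1-p_+&0\\
-q_+&0&0&1-p_-\\
0&1-q_-&-p_+&0\\
0&-q_-&0&-p_-
\end{pmatrix},
\]
whose determinant is $D$. Apply its adjugate to the all-ones vector. Each cofactor is, up to sign, a single product of three entries, so it has magnitude at most $1$.
\end{proof}

For $j\neq a$, apply the lemma with
\[
q_\pm=\sigma(\ell|_{y_j=\pm1}),\qquad p_\pm=\sigma(\hat h_{j,S}|_{y_a=\pm1}),
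\]
and set $\psi_j=D\,\xi_{y_j}$. Here $D$, $\xi_\pm$ and $\xi'_\pm$ depend on neither $y_a$ nor $y_j$. In both cases, $|\psi_j|\le4$ and $\psi_j$ does not depend on $y_a$.

The tests use a second, independent sample of size $N$. A guess is \emph{accepted} if the following hold:
\begin{enumerate}
\item[(T1)] $|g_i|\ge\rho/2$ for every $i\in S\setminus\{v\}$.
\item[(T2)] The events $|g|>H$ and $|f|>H$ each have empirical frequency at most $2\theta$.
\item[(T3)] For every $j\in S\setminus\{v\}$, the empirical mean of $\psi_jr$ has magnitude at most $2\tau$.
\end{enumerate}

\begin{algorithm}
\caption{Learning a complete SBN with an unknown order}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE two samples of size $N$, and $\rho,R,M,\varepsilon$
\STATE $S\leftarrow\{1,\dots,K\}$
\WHILE{$|S|\ge5$}
\STATE find any accepted guess $(v,a)$, and report failure if there is none
\STATE place $v$ in position $|S|$, with conditional $\sigma(y_v\hat h_{v,S})$
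\STATE $S\leftarrow S\setminus\{v\}$
\ENDWHILE
\STATE fit all $24$ orders of $S$ and keep the one with the least total training loss
\STATE {\bf return} the resulting SBN
\end{algorithmic}
\end{algorithm}

Consider the frequencies and means in (T2) and (T3) for all true prefixes $S$ and all guesses. There are $O(K^4)$ of them, and the functions involved are bounded and fixed by the first sample. By Hoeffding's inequality, with probability at least $1-\delta/2$, all are within $\tau$ of their expectations. We condition on this event as well.

\begin{lem}\label{lem:accept}
If $S$ is a prefix with $|S|\ge5$, the correct guess is accepted.
\end{lem}
\begin{proof}
Both $S$ and $S\setminus\{v\}$ are prefixes, so Lemma~\ref{lem:fit} gives (T1) and (T2). In the true law of $(\bx,\by_S)$, replace the last two conditionals by their fits. The resulting law is within divergence $2\eta$ of the truth, hence within total variation distance $\sqrt\eta$. Under it, $\E[\psi_jr]=0$, because $\psi_j$ does not depend on $y_a$. Under the true law, therefore, $|\E[\psi_jr]|\le8\sqrt\eta\le\tau$. This gives (T3).
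\end{proof}

To reject wrong guesses, we need to know that the mixed differences of $\Lambda$ are not constant. For real $\alpha$ and $\beta$, define
\[
G_{\alpha,\beta}(s)=\Lambda(s+\alpha+\beta)-\Lambda(s+\alpha-\beta)-\Lambda(s-\alpha+\beta)+\Lambda(s-\alpha-\beta).
\]

\begin{lem}\label{lem:curve}
If $|\alpha|,|\beta|\ge\rho/2$, $|s'|\ge|s|+\rho$ and $|s'|+|\alpha|+|\beta|\le H$, then
$|G_{\alpha,\beta}(s)-G_{\alpha,\beta}(s')|\ge\kappa$.
\end{lem}
\begin{proof}
Negating $\alpha$ or $\beta$ negates $G=G_{\alpha,\beta}$, so assume both are positive. The product formula for $\cosh$ gives
\[
e^{G(s)}=\frac{\cosh s+\cosh(\alpha+\beta)}{\cosh s+\cosh(\alpha-\beta)}.
\]
Hence
\[
e^{G(s)-G(s')}-1=\frac{2\sinh\alpha\,\sinh\beta\,(\cosh s'-\cosh s)}{(\cosh s+\cosh(\alpha-\beta))(\cosh s'+\cosh(\alpha+\beta))}
\ge\frac{(\rho^2/2)(\rho^2/2)}{4e^{2H}}=2\kappa .
\]
Finally, $\log(1+2\kappa)\ge\kappa$.
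\end{proof}

\begin{lem}\label{lem:reject}
Let $S$ be a prefix with $|S|\ge5$ and last label $j$. Every guess $(v,a)$ with $v\neq j$ is rejected.
\end{lem}
\begin{proof}
Assume that (T1) and (T2) hold. We show that (T3) fails for $\psi_j$. We do not assume that $f$ or $g$ fits the data well. Write $\hat h=\hat h_{j,S}$.

\emph{Bounded cubes.} Call a point \emph{bad} if $|g|$, $|f|$ or $|\hat h|$ exceeds $H$ there. By (T2) and Lemma~\ref{lem:fit}(ii), a point is bad with probability at most $3\theta+3\theta+\theta=7\theta$. Choose four labels $T\subseteq S\setminus\{v\}$ that include $a$ and $j$. By Lemma~\ref{lem:flip}, the $T$-cube of a random point has no bad point with probability at least $1/2$. On such a cube $|g_a|\le H$, so \eqref{eq:ell} gives $|\ell|\le3H$.

Define the \emph{discrepancy} $X$ to be $\psi_a$ if $a=j$, and to be the determinant $D$ used in $\psi_j$ if $a\neq j$. We claim that every cube with no bad point contains a point with $|X|\ge\gamma$.

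\emph{Case $a\ne j$.} Write $T=\{a,j,b,c\}$. The logarithm of the ratio of the two products in $D$ is
\[
\mu=\big(\ell|_{y_j=1}-\ell|_{y_j=-1}\big)-\big(\hat h|_{y_a=1}-\hat h|_{y_a=-1}\big)=\text{const}-G_{g_a,g_j}(s),
\]
where $s$ is $g$ with its $y_a$ and $y_j$ terms removed. On the cube, $s$ takes the values $s_0\pm g_b\pm g_c$ for some $s_0$. One of them has magnitude $|s_0|+|g_b|+|g_c|$, and another has magnitude at most $|s_0|+\big||g_b|-|g_c|\big|$. By (T1), these magnitudes differ by at least $\rho$. Lemma~\ref{lem:curve} therefore gives a point with $|\mu|\ge\kappa/2$. Each product in $D$ is at least $e^{-8H}/16$, so $|D|\ge e^{-8H}|\mu|/16\ge\gamma$ at that point.

\emph{Case $a=j$.} Write $T=\{j,b,c,d\}$. Let $s_0$ be $g$ with its $y_j$, $y_b$ and $y_c$ terms removed, and choose $y_d$ so that $|s_0|\ge|g_d|\ge\rho/2$. Take the mixed difference of $\ell-\hat h$ in $(y_b,y_c)$. The affine terms vanish, leaving
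\[
G_{g_j,g_b}(s_0-g_c)-G_{g_j,g_b}(s_0+g_c).
\]
The magnitudes of the two arguments differ by $2\min(|s_0|,|g_c|)\ge\rho$. By Lemma~\ref{lem:curve}, one of the four points has $|\ell-\hat h|\ge\kappa/4$. At that point, $|\psi_a|\ge\kappa e^{-3H}/16\ge\gamma$. This proves the claim.

\emph{Detecting the discrepancy.} A random cube meets $\{|X|\ge\gamma\}$ with probability at least $1/2$. Lemma~\ref{lem:flip} then gives $\Pr(|X|\ge\gamma)\ge(32M)^{-16}=7\theta$, so $\E X^2\ge7\tau$.

Let $r'=\one(y_j=1)-\sigma(\hat h)$. If $a=j$, then $\psi_jr=X^2+Xr'$. If $a\neq j$, Lemma~\ref{lem:det} gives $\psi_jr=X^2-X\xi'_{y_a}r'$. In both cases, the coefficient of $r'$ has magnitude at most $4$ and does not depend on $y_j$. Since $j$ is last in $S$, the conditional mean of $r'$ given the input and the rest of $S$ is $\sigma(h_j)-\sigma(\hat h)$. By Lemma~\ref{lem:fit}(i),
\[
\E[\psi_jr]\ge7\tau-4\sqrt\eta\ge6\tau .
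\]
The empirical mean is at least $5\tau$, so (T3) fails.
\end{proof}

\begin{thm}\label{thm:main}
Let the data come from a $(\rho,R,M)$-complete SBN $P$ with $K\ge5$, and let $\rho$, $R$ and $M$ be given. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an SBN $Q$ that has the true labels in positions $5,\dots,K$ and satisfies
\[
\E_{\bx}\,\mathrm{KL}\big(P(\cdot\mid\bx)\,\|\,Q(\cdot\mid\bx)\big)\le\varepsilon .
\]
It uses $\mathrm{poly}(1/\rho,R,M,K/\varepsilon)\cdot\log((n+K)/\delta)$ examples, and its running time is polynomial in this number, $n$ and $K$.
\end{thm}
\begin{proof}
The two events on which we conditioned hold together with probability at least $1-\delta$. By Lemmas~\ref{lem:accept} and~\ref{lem:reject} and induction, $S$ is always a true prefix, and each round removes its last label.

By the chain rule, the divergence is the total excess logistic loss. Each label placed in the loop contributes at most $\eta$, by Lemma~\ref{lem:fit}(i). The true order is among the $24$ orders fitted at the end. So the selected fits have training loss at most $4\eta/3$ above that of the true conditionals, and uniform convergence bounds their excess expected loss by $4\eta$. The total is at most $K\eta\le\varepsilon$.

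The algorithm solves $O(K^3)$ convex problems and computes $O(K^4)$ empirical means.
\end{proof}

By Remark~\ref{rem:four}, the exception for the first four positions cannot be removed. The next corollary gives two natural families with polynomial parameters. In the second, the $\ell_1$ norm of a label's weights can grow like $\sqrt K$.

\begin{cor}\label{cor:examples}
Fix a constant $c$, let $K$ be large, and let $\|\bu_i\|_1\le c\log K$ for all $i$. In each case below, with probability at least $0.99$ over the weights, Algorithm~\ref{alg:main} meets the guarantee of Theorem~\ref{thm:main} in time $\mathrm{poly}(n,K,1/\varepsilon,\log(1/\delta))$.
\begin{enumerate}
\item[(a)] Start from any SBN with $\sum_j|w_{ij}|\le c\log K$ and $\sum_jw_{ji}^2\le c\log K$ for all $i$. Add independent uniform noise from $[-1/K,1/K]$ to every $w_{ij}$ with $j\prec i$, including the zero weights.
\item[(b)] Draw all $w_{ij}$ with $j\prec i$ independently from $N(0,\beta^2/K)$, where $1/K\le\beta\le c\sqrt{\log K}$.
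\end{enumerate}
\end{cor}
\begin{proof}
In both cases the weights have polynomially bounded densities, so a union bound gives $1/\rho\le\mathrm{poly}(K)$. The bound $R\le\mathrm{poly}(K)$ is immediate in (a) and follows from Markov's inequality in (b).

In (a), Remark~\ref{rem:M} directly gives $M\le\mathrm{poly}(K)$. In (b), the weights into $i$ are independent of the earlier labels. Averaging over the weights therefore gives $\E e^{|h_i|}\le2K^ce^{\beta^2/2}$. Also, $\exp(\sum_jw_{ji}^2)$ has mean at most $e^{2\beta^2}$. Markov's inequality and a union bound over $i$ complete the proof.
\end{proof}

\subsection{Hardness for Sparse Graphs}\label{sec:hard}

We now allow missing edges and take the input to be constant. We construct small distributions that can be generated by an SBN in two different ways, and combine them so that a consistent choice solves a satisfiability problem.

A \emph{gadget} is a positive weight function of finitely many $\pm1$ variables. These are divided into \emph{inputs}, \emph{outputs} and \emph{internal} variables, and the inputs and outputs are its \emph{ports}. All of them will be observed labels. A \emph{pair} attached to an input $p$ consists of two internal variables $(b,\bar b)$ that enter the weight through the factor $e^{p(b-\bar b)}$ and otherwise only through $b+\bar b$. Let $k$ be a sufficiently large absolute constant, and let $\nu=1/(2k)$.

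\begin{defn}
A \emph{link} gadget has one or two inputs and one or two outputs. Its internal variables are $k$ pairs attached to each input. If $A$ is the sum of the internal variables and $O$ is the sum of the outputs, its weight is
\[
\frac{e^{\nu AO}}{\cosh(\nu A)}\prod_{\text{pairs}}e^{p(b-\bar b)} .
\]
Its \emph{constraint} on an order is that every input precedes its last output.
\end{defn}

\begin{defn}
A \emph{choice} gadget has inputs $p,p'$, and its weight is a product over $2k$ \emph{modules} that share only these inputs. A module has one output $q$, a pair $(b,\bar b)$ attached to $p$, a pair $(b',\bar b')$ attached to $p'$, and a \emph{block} of $k$ more internal variables with sum $A$. Its weight is
\[
\frac{\exp\big(p(b-\bar b)+p'(b'-\bar b')+\nu A(b+\bar b+b'+\bar b'+5q)\big)}{\cosh(\nu A+1)\cosh(\nu A-1)\cosh(5\nu A)} .
\]
The gadget's \emph{constraint} is that at least one input precedes its last output.
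\end{defn}

\begin{lem}\label{lem:factor}
After division by a constant, each gadget is a conditional distribution given its inputs, under which the outputs are independent of the inputs. It is a product of logistic conditionals in the following ways.
\begin{enumerate}
\item[(i)] A link with one output generates its pairs from the inputs, and then its output.
\item[(ii)] A link with two outputs generates either output with no parents, then its pairs, and then the other output.
\item[(iii)] A choice generates the pairs attached to either input, then the blocks and outputs, and finally the other pairs. Only the last step uses the other input.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\phi(y\mid t)=e^{yt}/(2\cosh t)=\sigma(2yt)$. A link with outputs $q,q'$ has weight proportional to
\[
\phi(q'\mid\nu A)\prod_{\text{pairs}}\phi(b\mid\nu q+p)\,\phi(\bar b\mid\nu q-p),
\]
because $\cosh(\nu q+p)\cosh(\nu q-p)$ is constant. For one output, set $q=0$.

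A module has weight proportional to
\[
\Big[e^{p(b-\bar b)}\cosh^k\big(\nu(b+\bar b)\big)\Big]\cdot\prod_{z\in\text{block}}\phi\big(z\mid\nu(b+\bar b)\big)\cdot\phi(q\mid5\nu A)\cdot\phi(b'\mid\nu A+p')\,\phi(\bar b'\mid\nu A-p').
\]
The bracket is proportional to $e^{p(b-\bar b)+Jb\bar b}$ for a constant $J$, and its total mass does not depend on $p$. Under it, $\bar b$ is logistic given $(p,b)$. Also, $b$ is logistic given $p$, since every function of one sign is affine. The two inputs play symmetric roles.

In both gadgets, flipping an input has the same effect as exchanging the two members of each attached pair. This preserves the sums of the pairs, and so preserves the law of the outputs.
\end{proof}

We next show that an order must respect the constraints, whatever the rest of the network does to the ports.

\begin{lem}\label{lem:gadget}
Fix an order of the variables of a gadget that violates its constraint. There is an internal variable $z$ with the following property. For every positive function $\omega$ of the ports, under the distribution proportional to $\omega$ times the gadget's weight, the log-odds of $z$ is not an affine function of its predecessors.
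\end{lem}
\begin{proof}
We begin with a fact about rational functions. Let $\Phi$ be a ratio of polynomials of degree at most $d$, positive on $(0,\infty)$. Suppose $\log\Phi(t)$ is affine in $\log t$ on $4d+3$ consecutive terms of a geometric progression with ratio $\lambda>1$. Then $\Phi(\lambda^2t)\Phi(t)=\Phi(\lambda t)^2$ at more than $4d$ points, hence identically. So $\Phi(\lambda t)/\Phi(t)$ is invariant under $t\mapsto\lambda t$, and is constant. The finite set of nonzero complex zeros and poles of $\Phi$ is then invariant under scaling by $\lambda$, so it is empty. Thus $\Phi$ is a \emph{monomial}, meaning a constant times an integer power of $t$. For the same reason, if $F$ is rational and $F(e^{2\nu}t)/F(t)$ is a monomial, then $F$ is a monomial.

In each of the three situations below, we vary $k-1$ binary choices and fix the other predecessors of $z$. The log-odds of $z$ depends only on the sum of the choices, so if it is affine, it is affine in that sum. The degrees that arise do not depend on $k$, so the fact above applies when $k$ is large.

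\emph{(A) The last variable $z$ among some $k$ pairs attached to $p$ precedes $p$.} Let each of the other $k-1$ pairs range over $(1,-1)$ and $(-1,1)$, and let $t=\exp(2\sum(b-\bar b))$ over these pairs. Their sums stay at zero. Summing out the later variables gives log-odds $\log\Phi(t)$, where
\[
\Phi(t)=\frac{\alpha_+t+\beta_+}{\alpha_-t+\beta_-}.
\]
Here the positive constants $\alpha_\pm$ and $\beta_\pm$ collect the terms with $z=\pm1$, for $p=1$ and $p=-1$ respectively. Apart from the factor $e^{\pm pz}$, flipping $z$ changes the log-weight by at most $6\nu\le1$ in a link, and by at most $2\nu k=1$ in a choice. Hence
\[
\Big|\log\frac{\alpha_+\beta_-}{\alpha_-\beta_+}\Big|\ge4-2>0 .
\]
So $\Phi$ is nonconstant and has positive finite limits at $0$ and $\infty$. It is not a monomial, and the log-odds is not affine.

\emph{(B) The last internal variable $z$ of a link follows all its outputs.} Let $k-1$ pairs not containing $z$ range over $(1,1)$ and $(-1,-1)$. The factors involving inputs do not change. Let $t$ be the value of $e^{\nu A}$ when $z=-1$. Up to a constant, the log-odds is $\log(F(e^{2\nu}t)/F(t))$ with $F(t)=1/(t+t^{-1})$. Since $F$ is not a monomial, the log-odds is not affine.

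\emph{(C) A module is irregular.} Let $z$ be the last variable of its block. Call the module \emph{regular} if $z$ precedes its output $q$ and follows both members of at least one of its pairs. Vary the other block variables, and put $t=e^{\nu A}$ and $L_\pm=e^{\pm1}t+e^{\mp1}t^{-1}$. Up to a monomial, summing out the later variables gives the weight
\[
F(t)=\frac{Z(t)}{L_+L_-\,(t^5+t^{-5})}.
\]
To describe $Z$, let $m\le4$ be the number of the module's pair variables that follow $z$. Summing out each of them gives a factor $L_+$ or $L_-$, determined by the value of its input. Thus $Z$ is a positive combination of products of $m$ such factors. If $q$ follows $z$, these products are also multiplied by $t^5$ or $t^{-5}$, and both signs occur.

Suppose the log-odds of $z$ is affine. Then $F$ is a monomial for every setting of the fixed predecessors. The highest and lowest exponents of the denominator differ by $14$. For $Z$ they differ by $2m+10$ if $q$ follows $z$, and by $2m\le8$ otherwise. So $q$ follows $z$ and $m=2$.

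If the module is irregular, one variable of each pair therefore follows $z$. The terms of $Z$ with $q=1$ have the form
\[
t^5\big(c_1L_+^2+c_2L_+L_-+c_3L_-^2\big).
\]
Comparing the coefficients of $t^7$, $t^5$ and $t^3$ with the denominator shows that the expression in parentheses is proportional to $L_+L_-$. The three products are linearly independent, so $c_1=0$. But some value of $(p,p')$ produces $L_+^2$. Fixing any inputs that precede $z$ to agree with this value gives $c_1>0$, a contradiction. So the log-odds is not affine.

\emph{Conclusion.} Suppose a link has an input $p$ that follows all its outputs. If its last internal variable also follows all its outputs, use (B). Otherwise, all pairs attached to $p$ precede $p$, and (A) applies.

Suppose both inputs of a choice follow all its outputs. If some module is irregular, use (C). Otherwise, each of the $2k$ modules has a pair that precedes its output. At least $k$ of these pairs are attached to the same input, and (A) applies. In every case, $z$ depends only on the order.
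\end{proof}

\begin{thm}\label{thm:hard}
There are constants $\varepsilon_0>0$ and $\Delta$, and a finite set $\mathcal W\subset\mathbb R$, for which the following holds unless $\mathrm{NP}=\mathrm{RP}$. Consider SBNs with constant input, all weights and biases in $\mathcal W$, and at most $\Delta$ parents and children per label. No randomized polynomial-time algorithm, given samples from an arbitrary such SBN, outputs with probability at least $2/3$ an SBN within total variation distance $\varepsilon_0$ of it. The output may use any order, graph and weights.
\end{thm}
\begin{proof}
We reduce from 3-SAT with at most four occurrences of each variable, which is NP-complete \citep{Tovey84}.

\emph{Construction.} Create a port for each occurrence of a literal, and add the following gadgets.
\begin{enumerate}
\item For every two contradictory occurrences, add a choice with these occurrences as inputs and with new outputs.
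\item Create a chain of ports $t_0,t_1,\dots$, in which each $t_i$ with $i\ge1$ is the single output of a link with input $t_{i-1}$. Each of the first links also takes one output of a choice as a second input, until all these outputs are used. Call the port reached at that point $t^*$. Continue the chain for one more port $t_c$ for each clause $c$.
\item For a clause $c$ with occurrences $\ell_1,\ell_2,\ell_3$, create a port $o_c$. Add a link with input $t_c$ and outputs $\ell_1,o_c$, and a link with input $o_c$ and outputs $\ell_2,\ell_3$.
\end{enumerate}
Each port lies in a bounded number of gadgets, and each port other than $t_0$ is an output of exactly one. Let $P$ be the product of the normalized gadgets, with $t_0$ uniform.

By Lemma~\ref{lem:factor}, the outputs of each gadget have a fixed law that does not depend on its inputs. So $P$ is a probability distribution. To sample it, draw $t_0$ and the outputs of all gadgets, and then draw each gadget's internal variables given its ports. This takes polynomial time, up to exponentially small error, and needs no satisfying assignment.

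\emph{A satisfiable formula gives an SBN.} Select one true occurrence in each clause. Using Lemma~\ref{lem:factor}, generate the variables in five stages.
\begin{enumerate}
\item Generate all unselected occurrences. If $\ell_1$ is selected, generate $o_c$ with no parents and then the whole second link of the clause. Otherwise, generate $\ell_1$ and the unselected one of $\ell_2,\ell_3$ with no parents.
\item Every choice has an unselected input. Generate the pairs attached to one such input, then the blocks and outputs.
\item Generate the chain and its links.
\item Complete the links of the clauses, which generates the selected occurrences.
\item Generate the remaining pairs of the choices.
\end{enumerate}
Thus $P$ is an SBN. Its degrees are bounded, and its weights lie in a finite set that does not depend on the formula.

\emph{An accurate SBN respects every constraint.} Let $Q$ be any SBN whose order violates the constraint of some gadget. Take $z$ from Lemma~\ref{lem:gadget}, and condition on the predecessors of $z$ outside that gadget. Under $P$, the gadget's variables then have a law proportional to its weight times a positive function $\omega$ of its ports. Each port lies in a bounded number of gadgets, so $\max\omega/\min\omega$ is bounded by a constant.

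After normalization, these functions $\omega$ lie in a compact set, and there are finitely many gadget types and orders. By Lemma~\ref{lem:gadget} and continuity, the log-odds of $z$ is therefore at least a constant distance, in the maximum norm, from every affine function of its predecessors in the gadget. The same log-odds is bounded, and every setting of those predecessors has conditional probability at least a constant. Since the log-odds under $Q$ is affine, there is an absolute constant $c_0>0$ with
\[
\E_P\big|P(z=1\mid\text{predecessors})-Q(z=1\mid\text{predecessors})\big|\ge c_0 .
\]
By the triangle inequality, the left side is at most $2\,\mathrm{TV}(P,Q)$. With $\varepsilon_0=c_0/3$, every SBN within distance $\varepsilon_0$ of $P$ satisfies all the constraints.

\emph{Decoding.} In an order that satisfies all constraints, every output of a choice precedes $t^*$, and $t^*$ precedes every $t_c$. The two links of a clause force one of its occurrences to follow $t^*$. The choices force at least one of any two contradictory occurrences to precede $t^*$. So the occurrences after $t^*$ can all be made true, and this satisfies the formula. Running the learner on samples from $P$ and checking this assignment would place 3-SAT in RP.
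\end{proof}

By Remark~\ref{rem:M}, the hard networks have constant $R$ and $M$. The only hypothesis of Theorem~\ref{thm:main} that they fail is the presence of every edge. They also satisfy the hypotheses of Corollary~\ref{cor:examples}(a), so they become learnable after a small random perturbation of all their weights. There is no conflict, since the algorithm then draws enough examples to detect the perturbation.

\section{Related Models}\label{sec:related}

With a known order, fully observed SBNs are learned by logistic regression. \citet{Miao10} replaced the logistic loss by the hinge loss and bounded the generalization error and the inference time for a given order. Methods for choosing the order include beam search for classifier chains \citep{Kumar13}, orders derived from the graph of an Ising model \citep{Biswal26}, and orders derived from attention patterns \citep{Yang26}. Theorem~\ref{thm:main} gives a polynomial-time recovery guarantee for the fully connected model when it is well specified.

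For Bayesian networks without a known order, efficient algorithms with distributional guarantees cover trees \citep{Chow68} and chordal graphs of bounded in-degree with a known skeleton \citep{Bhattacharyya24a}. Networks of bounded degree can be learned as factor graphs \citep{Abbeel06}, and Markov random fields of bounded order and width can be learned by regression \citep{Klivans17}. Those methods do not return an order or a sampler. They also do not cover a complete SBN, whose undirected form has interactions among as many as $K-1$ labels.

Building an order by repeatedly removing a sink is a standard idea in causal discovery. The sink can be recognized under conditions on the noise variances in linear models \citep{Ghoshal18}, or from the diagonal of the Hessian of the log-density in additive noise models \citep{Rolland22}. Orders of count variables can be found from overdispersion \citep{Park18}. For a binary variable the variance is fixed by the mean, and there is no diagonal second derivative. \citet{Gao21} handle general discrete networks under an additional condition on the conditional entropies, which we do not need. Our tests use two older ideas. The determinant $D$ is the cross-ratio condition for two conditional distributions to be compatible \citep{Arnold89}. Building a test function from two competing models goes back to the Scheff\'e tests of density estimation \citep{Devroye01}. The new ingredient is Lemma~\ref{lem:reject}, which shows that in a complete graph every wrong choice of the last label produces a detectable incompatibility.

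On the negative side, \citet{Chickering04} proved that finding a Bayesian network with few parameters is NP-hard in the large-sample limit. \citet{Bhattacharyya24b} extended this to the case where such a network is promised to exist. Those results allow general conditional probability tables and restrict the size of the output. In Theorem~\ref{thm:hard} the output may be a complete graph, and the only obstacle is that its conditionals must be logistic. Gadgets with two valid orientations already appear in the reduction of Chickering et al. Our link and choice gadgets say that a variable is not last, or not first, in a small set. These are the two halves of a constraint in the NP-complete betweenness problem \citep{Opatrny79}.

\section{Conclusions}

For a fully observed SBN on a complete graph, the order after the first four positions can be learned in polynomial time, provided that the smallest label weight is at least inverse polynomial and that the weight norm and flip moment are polynomially bounded. If edges may be missing, producing an accurate SBN is NP-hard even with bounded degree and bounded weights. This supports the preference of Miao and Rao for fully connected models from a new direction, since the additional edges are what expose a wrong order.

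Three questions remain open here. The exponents in Theorem~\ref{thm:main} are large, and a practical version would need a sharper analysis. The theorem assumes that the model is well specified, so it does not address the best order for the hinge loss on arbitrary data. Finally, Theorem~\ref{thm:hard} concerns learners that output an SBN. Its hard distributions are easy to sample by other means, and we do not know whether every SBN of bounded degree and bounded weights can be learned efficiently with a more general sampler as output.

\end{document}
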